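# A characterization of the Frank–Wolfe property for triangular spaces of polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial of degree at most three that is bounded below on a polyhedron attains its infimum there, and this fails in degree four. We determine all linear spaces of polynomials with this attainment property among those invariant under triangular affine changes of variables. These include every space defined by bounding a weighted degree. The property holds if and only if the space contains none of four explicit patterns of monomials. In three or more variables, exactly five such spaces are maximal among those containing the quadratic functions. One is the space of cubics. Another has unbounded degree and is built on a symmetric matrix pencil; it is maximal among all linear spaces of polynomials with the property. Apart from the cubic case, the admissible systems of integer degrees $d_i\ge2$ are those of simple singularities. For spaces that contain the quadratics, three independent quartic forms and two independent sextic forms, we obtain a characterization assuming only invariance under translations and dilations.

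**Key words.** Frank–Wolfe theorem, Nonconvex optimization, Polynomial programming, Existence of solutions, Matrix pencils.

**Mathematics subject classification 2020.** Primary: 90C23, 90C26, 90C20, 90C31.

## 1 Introduction

Let $f$ be a real polynomial in $n$ variables and $K\subseteq\mathbb R^n$ a nonempty polyhedron, and consider the problem

$$\mu\doteq\inf_{x\in K}f(x).\tag{1}$$

We call a linear space $V$ of polynomials a *Frank–Wolfe space* if (1) has a solution for every $f\in V$ and every $K$ for which $\mu$ is finite. For such a space, existence follows from the form of the objective alone, whatever the signs and sizes of its coefficients.

Frank and Wolfe [12] proved that the polynomials of degree at most two form such a space; see also Eaves [10]. Andronov, Belousov and Shironin [2] extended this to degree three, and Klatte [14] gives a detailed proof. The classical example $(x_1x_2-1)^2+x_2^2$ rules out degree four, where testing attainment is NP-hard [1].

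Further extensions have mostly gone in two directions. Some impose a condition on the individual objective, such as convexity [6], nondegeneracy with respect to its Newton polyhedron [9], or suitable behaviour along recession directions [7, 17]. See also [18], where sums of a quadratic and a further function are treated by parametric quadratic programming. Others keep a quadratic objective and enlarge the class of feasible sets [8, 15, 16]. In particular, Flores-Bazán and Cárcamo [11] obtain the Frank–Wolfe and Eaves theorems on convex asymptotically linear sets. In the same paper they study strong duality for one quadratic constraint, where the Hessian of the Lagrangian is a pencil $A+tB$.

Our starting point is to join these two themes by treating the parameter of the pencil as a decision variable. We prove that the polynomials

$$f(t,y)=y^\top(A+tB)y+b(t)^\top y+c(t),\qquad (t,y)\in\mathbb R\times\mathbb R^{n-1},\tag{2}$$

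form a Frank–Wolfe space (Theorem 3.5). Here $A$ and $B$ are arbitrary symmetric matrices, and $b$ and $c$ are polynomials of arbitrary degree. The right-hand sides of the constraints may also depend polynomially on $t$. Thus degree three is not the limit of the Frank–Wolfe theorem, and it is natural to ask what the limit is.

We answer this for the spaces that are invariant under triangular affine changes of variables. Such a space is a Frank–Wolfe space if and only if it avoids four patterns of monomials, and it is enough to test it on the nonnegative orthant (Theorem 2.3). For $n\ge3$, exactly five of these spaces are maximal extensions of the theorem of Frank and Wolfe: the cubics, the space (2), and three exceptional spaces. For weighted degrees the answer is tied to the simple singularities $A_k,D_k,E_6,E_7,E_8$ (Corollary 4.2). Each forbidden pattern makes attainment NP-hard to decide once quadratic terms in further variables are allowed (Corollary 4.4).

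We do not classify arbitrary linear spaces or arbitrary sets of monomials. We do show that the space (2) cannot be enlarged by any polynomial at all (Theorem 5.1). We also show that its distinguished variable is forced, without any triangularity assumption, in spaces that contain the quadratics and enough forms of degrees four and six and are invariant under translations and dilations (Theorem 5.3).

Section 2 fixes the notation and states the main theorem. Section 3 proves the existence results. Section 4 gives the counterexamples, completes the classification and derives its consequences. Section 5 treats spaces that need not be triangular. Section 6 replaces polyhedra by the whole space and by asymptotically linear sets.

## 2 Basic notations and formulation of the main result

A polyhedron is a set defined by finitely many weak linear inequalities. Spaces of polynomials are real and may be infinite dimensional. A space $V$ has the *Frank–Wolfe property on* a nonempty set $K$ if every $f\in V$ that is bounded below on $K$ attains its infimum there. We write $\mathcal Q$ and $\mathcal C$ for the polynomials of degree at most two and at most three. The only attainment theorem we quote is the following.

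**Theorem 2.1.** ([2, 14]; [12] for $\mathcal Q$) *A polynomial of degree at most three that is bounded below on a nonempty polyhedron attains its infimum there.*

The case $n=1$ is trivial, so we assume $n\ge2$. Throughout,

$$t\doteq x_1,\qquad y\doteq(x_2,\dots,x_n),\qquad u\doteq x_2=y_1,\qquad z\doteq x_3=y_2 .$$

An affine map $T:\mathbb R^n\to\mathbb R^n$ is *triangular* if $(Tx)_i$ depends only on $x_1,\dots,x_i$, for each $i$. A space $V$ is *triangular* if $f\circ T\in V$ for all $f\in V$ and all invertible triangular $T$. A *shift* of a monomial replaces one factor $x_j$ by $1$, or by some $x_i$ with $i<j$.

**Lemma 2.2.** *A space $V$ is triangular if and only if it is spanned by a set of monomials closed under shifts. In that case $f\circ T\in V$ for all $f\in V$ and all triangular $T$, invertible or not.*

*Proof.* Distinct monomials have distinct characters under diagonal scalings. Hence a triangular space contains every monomial that occurs in one of its elements. The substitutions $x_j\mapsto x_j+x_i$ and $x_j\mapsto x_j+1$ then produce the shifts. Conversely, if $m$ is a monomial and $T$ is triangular, every monomial of $m\circ T$ arises from $m$ by repeated shifts. □

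For example, given weights $0<\omega_1\le\dots\le\omega_n$, the space

$$V_\omega\doteq\operatorname{span}\{x^\nu:\ \omega_1\nu_1+\dots+\omega_n\nu_n\le1\}$$

is triangular.

The new spaces consist of polynomials of the form

$$f(t,y)=\kappa u^3+y^\top(A+tB)y+b(t)^\top y+c(t),\tag{3}$$

where $\kappa\in\mathbb R$, the matrices $A,B$ are symmetric, and $b=(b_1,\dots,b_{n-1})$ and $c$ are polynomial in $t$. They are defined by the following restrictions.

| Space | $\kappa$ | $y^\top By$ | $b$ | $c$ |
|---|---|---|---|---|
| $\mathcal P$ | $0$ | arbitrary | arbitrary | arbitrary |
| $\mathcal E_1$ | arbitrary | multiple of $u^2$ | $\deg b\le3$ | arbitrary |
| $\mathcal E_2$ | arbitrary | multiple of $u^2$ | $\deg b\le4$ | $\deg c\le5$ |
| $\mathcal E_3$ | arbitrary | arbitrary | $\deg b_1\le3$; $\deg b_j\le2$ for $j\ge2$ | $\deg c\le5$ |

All four are triangular by Lemma 2.2. We call $\mathcal P$ the *pencil space*.

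**Theorem 2.3.** *Let $V$ be a triangular space. The following assertions are equivalent:*

(a) *$V$ is a Frank–Wolfe space;*

(b) *$V$ has the Frank–Wolfe property on $\mathbb R^n_+$;*

(c) *$V$ contains none of the following patterns, those involving $z$ being void if $n=2$:*

- (P1) *the monomial $t^2u^2$;*
- (P2) *all of $t^4,\ u^2z,\ z^2$;*
- (P3) *all of $t^6,\ t^4u,\ u^3$;*
- (P4) *all of $u^3,\ tuz,\ z^2$, and at least one of $t^6,\ t^4u,\ t^3z$.*

*If $\mathcal Q\subseteq V$, they are also equivalent to:*

(d) *$V$ is contained in one of $\mathcal C,\ \mathcal P,\ \mathcal E_1,\ \mathcal E_2,\ \mathcal E_3$.*

For $n\ge3$, none of the five spaces contains another. Indeed, each of the sets

$$\{u^2z\},\quad\{t^5u\},\quad\{u^3,t^6\},\quad\{u^3,t^4u\},\quad\{u^3,tuz,t^4\}$$

lies in the corresponding space and in no other. So these five are exactly the maximal triangular Frank–Wolfe spaces containing $\mathcal Q$.

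## 3 Existence theorems beyond degree three

In this section $f$ has the form (3) and

$$K=\{(t,y):\ My\le r(t)\}\neq\emptyset,\tag{4}$$

where $M$ is a constant matrix and $r$ is a vector of polynomials. Polyhedra correspond to affine $r$. We assume that $\mu=\inf_Kf$ is finite.

Splitting $K$ according to the signs of the coordinates of $y$ gives finitely many sets of the form (4), and one of them has the same infimum. We may therefore assume that no slice $K_t\doteq\{y:\ My\le r(t)\}$ contains a line.

### 3.1 A normal form for minimizing sequences

We minimize over the slices and fix an active set, as is usual in parametric programming [5]. We then diagonalize the pencil on the corresponding face. This is possible because the condition of simultaneous diagonalization recalled in [11, (22)] holds automatically on a suitably chosen face.

**Lemma 3.1.** *After replacing $t$ by $-t$ if necessary, there is a minimizing sequence $(t_k,y^k)$ such that $y^k$ minimizes $f(t_k,\cdot)$ on $K_{t_k}$, and either $t_k\to+\infty$ or $t_k\to t_*\in\mathbb R$ with $t_k\ge t_*$. Moreover, there are a constant matrix $W$ and a polynomial curve $\bar y$, which is affine if $r$ is, such that one of the following holds.*

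(I) *We have $y^k=\bar y(t_k)+Ww^k$, and $w^k$ is an unconstrained local minimizer of $F(t_k,\cdot)$, where*

$$F(t,w)\doteq f(t,\bar y(t)+Ww)=\gamma_0+\sum_j\big(d_jw_j^2+2p_jw_j\big).\tag{5}$$

(II) *We have $\kappa\ne0$ and $y^k=\bar y(t_k)+u_k\zeta+Ww^k$, where $\zeta$ is a constant vector with $\zeta_1=1$, while $\bar y_1$ and the first row of $W$ vanish. The point $(u_k,w^k)$ is an unconstrained local minimizer of $F(t_k,\cdot,\cdot)$, where*

$$\begin{aligned}F(t,u,w)&\doteq f(t,\bar y(t)+u\zeta+Ww)\\&=\kappa u^3+\alpha_0u^2+\beta_0u+\gamma_0+\sum_j\big(d_jw_j^2+2(q_ju+p_j)w_j\big).\end{aligned}\tag{6}$$

*All the coefficients are polynomials in $t$. Those denoted $\alpha_0,q_j,d_j$ have degree at most one, and $d_j(t_k)>0$ for all $j,k$.*

*Proof.* Start from any minimizing sequence. By Theorem 2.1 we may replace $y^k$ by a minimizer on $K_{t_k}$, and we choose one with as many active constraints as possible. After passing to a subsequence, the active set $I$ does not depend on $k$. A further subsequence, and possibly the reflection of $t$, give the stated behaviour of $t_k$.

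Let $N\doteq\ker M_I$ and $\bar y(t)\doteq M_I^+r_I(t)$, where $M_I^+$ is the pseudoinverse. If $I=\emptyset$, take $N=\mathbb R^{n-1}$ and $\bar y=0$. Then $y^k$ is a local minimizer of $f(t_k,\cdot)$ on $\bar y(t_k)+N$.

Put $N_0\doteq\{v\in N:\ \kappa v_1=0\}$ and let $0\ne v\in N_0$. The function $s\mapsto f(t_k,y^k+sv)$ has degree at most two and a local minimum at $0$. Its coefficient of $s^2$ is $v^\top(A+t_kB)v$. If this coefficient vanished, the function would be constant. Since $K_{t_k}$ contains no line, we could then move along $\pm v$ to a minimizer with more active constraints.

Hence $A+t_kB$ is positive definite on $N_0$. By [13, Theorem 7.6.4], some basis of $N_0$ diagonalizes both quadratic forms $A$ and $B$. Take it as the columns $W_j$ of $W$.

If $N_0=N$, then $\kappa u^3$ depends only on $t$ along $\bar y(t)+N$, and we obtain (I). Otherwise $\kappa\ne0$ and some $\zeta\in N$ has $\zeta_1=1$. Replacing $\bar y$ by $\bar y-\bar y_1\zeta$, we obtain (II), with

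$$\begin{gathered}\alpha_0=\zeta^\top(A+tB)\zeta,\qquad q_j=W_j^\top(A+tB)\zeta,\qquad d_j=W_j^\top(A+tB)W_j,\\ \beta_0=\zeta^\top\big(b+2(A+tB)\bar y\big),\qquad 2p_j=W_j^\top\big(b+2(A+tB)\bar y\big),\qquad\gamma_0=f(t,\bar y).\end{gathered}\tag{7}$$

□

We keep this sequence for the rest of the section. In case (I),

$$w_j^k=-\frac{p_j(t_k)}{d_j(t_k)},\qquad f(t_k,y^k)=\gamma_0(t_k)-\sum_j\frac{p_j(t_k)^2}{d_j(t_k)}.\tag{8}$$

In case (II), eliminating $w$ gives

$$\varphi(t,u)\doteq\kappa u^3+\alpha_0u^2+\beta_0u+\gamma_0-\sum_j\frac{(q_ju+p_j)^2}{d_j}=\kappa u^3+\alpha u^2+\beta u+\gamma,\tag{9}$$

with the rational coefficients

$$\alpha=\alpha_0-\sum_j\frac{q_j^2}{d_j},\qquad\beta=\beta_0-2\sum_j\frac{q_jp_j}{d_j},\qquad\gamma=\gamma_0-\sum_j\frac{p_j^2}{d_j}.$$

Here $w^k_j=-(q_j(t_k)u_k+p_j(t_k))/d_j(t_k)$, and $u_k$ is a local minimizer of $\varphi(t_k,\cdot)$. Thus

$$\varphi(t_k,u_k)\to\mu,\qquad\varphi_u(t_k,u_k)=0,\qquad3\kappa u_k+\alpha(t_k)\ge0.\tag{10}$$

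**Lemma 3.2.** *If $t_k\to t_*\in\mathbb R$, then $\mu$ is attained.*

*Proof.* If $t_k=t_*$ infinitely often, the corresponding points are minimizers. So assume $s_k\doteq t_k-t_*>0$. Since $K$ is closed, it suffices to find a bounded subsequence of $(y^k)$. Let $J\doteq\{j:\ d_j(t_*)=0\}$. For $j\in J$ we have $d_j(t)=\delta_j(t-t_*)$ with $\delta_j>0$.

In case (I), the nonnegative terms of the sum in (8) are bounded. Hence $p_j(t_*)=0$ for $j\in J$, and $(w^k)$ is bounded.

In case (II), write

$$\varphi(t,u)=\kappa u^3-\frac{R(u)}{t-t_*}+\psi(t,u),\qquad R(u)\doteq\sum_{j\in J}\frac{(q_j(t_*)u+p_j(t_*))^2}{\delta_j}.$$

The function $\psi$ has degree at most two in $u$, with coefficients bounded near $t_*$. If $|u_k|\to\infty$ along a subsequence, (10) gives

$$R(u_k)/s_k=\kappa u_k^3(1+o(1)),\qquad u_kR'(u_k)/s_k=3\kappa u_k^3(1+o(1)).$$

Then $R\ne0$ and $u_kR'(u_k)/R(u_k)\to3$, which is impossible because $\deg R\le2$.

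We may therefore assume $u_k\to u_*$. Now (10) gives $R(u_k)=O(s_k)$ and $R'(u_k)=O(s_k)$. The first estimate implies $q_j(t_*)u_*+p_j(t_*)=0$ for all $j\in J$. Consequently

$$R(u)=(u-u_*)^2\sum_{j\in J}q_j(t_*)^2/\delta_j .$$

By the second estimate, either $q_j(t_*)=0$ for all $j\in J$, or $u_k-u_*=O(s_k)$. In both cases $q_j(t_k)u_k+p_j(t_k)=O(s_k)$ for $j\in J$. So $(w^k)$ is bounded. □

When $t_k\to+\infty$, the sequence need not follow a ray. We replace it by a polynomial curve.

**Lemma 3.3.** *Let $t_k\to+\infty$. Suppose that a polynomial curve $\pi$ satisfies $y^k-\pi(t_k)\to0$ and $f(t_k,\pi(t_k))\to\mu$. Then $(t,\pi(t))$ is a minimizer for all large $t$.*

*Proof.* Each component of $r(t)-M\pi(t)$ is a polynomial whose lower limit along $(t_k)$ is nonnegative. It is therefore a nonnegative constant or tends to $+\infty$. Hence $(t,\pi(t))\in K$ for large $t$. The polynomial $f(t,\pi(t))$ has the finite limit $\mu$ along $(t_k)$, so it is identically $\mu$. □

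### 3.2 The pencil space

**Proposition 3.4.** *In case* (I), *$\mu$ is attained.*

*Proof.* By Lemma 3.2 we may assume $t_k\to+\infty$. Each $d_j$ is then a positive constant or tends to $+\infty$. Divide:

$$-p_j=\pi_jd_j+\rho_j,$$

where $\pi_j$ is a polynomial and $\rho_j$ is a constant, equal to zero if $d_j$ is constant. By (8), $w^k_j-\pi_j(t_k)=\rho_j/d_j(t_k)\to0$. For the curve $\pi\doteq\bar y+\sum_j\pi_jW_j$, formula (5) gives

$$f(t_k,\pi(t_k))=f(t_k,y^k)+\sum_j\frac{\rho_j^2}{d_j(t_k)}\to\mu .$$

Lemma 3.3 applies. □

Case (II) cannot occur when $\kappa=0$, so we have proved the following.

**Theorem 3.5.** *Every $f\in\mathcal P$ that is bounded below on a nonempty set of the form* (4) *attains its infimum there. In particular, $\mathcal P$ is a Frank–Wolfe space.*

### 3.3 The three exceptional spaces

**Proposition 3.6.** *In case* (II), *if $t_k\to+\infty$ and $u_k=o(t_k^2)$, then $\mu$ is attained.*

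*Proof.* Consider the rational functions $\bar u\doteq-\alpha/(3\kappa)$ and $\Delta\doteq\alpha^2-3\kappa\beta$. We have

$$\varphi(t,\bar u+v)=\varphi(t,\bar u)-\frac{\Delta}{3\kappa}v+\kappa v^3 .$$

By (10), $\Delta(t_k)\ge0$, and at $t=t_k$,

$$u_k=\bar u+\frac{\sqrt\Delta}{3\kappa},\qquad\varphi(t_k,u_k)=\varphi(t_k,\bar u)-\frac{2\Delta^{3/2}}{27\kappa^2}.\tag{11}$$

Let $e$ be the degree of the numerator of $\Delta$ minus that of its denominator, with $e=-\infty$ if $\Delta=0$. Suppose that $e$ is positive and odd. The last term of (11) then grows like $t_k^{3e/2}$, a nonintegral power that the rational function $\varphi(t,\bar u(t))$ cannot cancel. This contradicts (10). Two possibilities remain:

(i) $e\ge0$ is even, and we put $\hat u\doteq\bar u+\sqrt\Delta/(3\kappa)$;

(ii) $e<0$, and we put $\hat u\doteq\bar u$.

In both cases $\hat u$ and $\hat w_j\doteq-(q_j\hat u+p_j)/d_j$ have convergent expansions at infinity in decreasing integer powers of $t$. Moreover,

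$$u_k-\hat u(t_k)\to0,\qquad\varphi(t_k,\hat u(t_k))\to\mu,\qquad\varphi_u(t_k,\hat u(t_k))\to0.\tag{12}$$

The exponents are integers and $u_k=o(t_k^2)$, so $\hat u=O(t)$.

We claim that $w^k-\hat w(t_k)\to0$. In (i) the difference is zero. In (ii) we have $\alpha=-3\kappa\hat u=O(t)$, so each of the nonnegative terms $q_j^2/d_j$ is $O(t)$. Thus $q_j$ is constant whenever $d_j$ is, and all the ratios $q_j/d_j$ are bounded. The claim now follows from (12).

Let $(\pi_u,\pi_w)$ be the polynomial part of the expansion of $(\hat u,\hat w)$. The two differ by $O(1/t)$. At $(t_k,\hat u(t_k),\hat w(t_k))$, the value of $F$ tends to $\mu$. Its gradient in $(u,w)$ there is $(\varphi_u,0)$, which tends to zero. Since $\hat u=O(t)$, formula (6) shows that the second derivatives of $F$ in $(u,w)$ are $O(t)$ within distance one of $(\hat u,\hat w)$. Taylor's formula yields

$$F(t_k,\pi_u(t_k),\pi_w(t_k))=\mu+o(1)+O(t_k)\,O(t_k^{-2})\to\mu .$$

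Apply Lemma 3.3 to $\pi\doteq\bar y+\pi_u\zeta+W\pi_w$. □

**Theorem 3.7.** *The spaces $\mathcal E_1,\mathcal E_2,\mathcal E_3$ are Frank–Wolfe spaces.*

*Proof.* Let $K$ be a polyhedron, so that $\bar y$ is affine. The three spaces are invariant under $t\mapsto-t$. By Lemma 3.2 and Propositions 3.4 and 3.6, we need only exclude case (II) with $t_k\to+\infty$ and

$$|u_k|\ge\varepsilon t_k^2\tag{13}$$

along a subsequence, for some $\varepsilon>0$. We drop the index $k$.

If $f\in\mathcal E_1\cup\mathcal E_2$, then $BW=0$. By (7), all $q_j$ and $d_j$ are constant, and $\alpha=O(t)$.

*The space $\mathcal E_1$.* By (7), $\beta=O(t^3)$. The equation $3\kappa u^2+2\alpha u+\beta=0$ contradicts (13).

*The space $\mathcal E_2$.* By (7), $\gamma\le\gamma_0$ and $\gamma_0=O(t^5)$. The inequality in (10), together with (13), gives $\kappa u>0$ eventually. Using $\varphi_u=0$, we obtain

$$\varphi=-2\kappa u^3-\alpha u^2+\gamma\le-|\kappa||u|^3+O(t^5)\to-\infty,$$

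which contradicts (10).

*The space $\mathcal E_3$.* The first row of $W$ vanishes, so (7) gives $p_j=O(t^2)$, $\beta_0=O(t^3)$ and $\gamma_0=O(t^5)$. By (13), the terms $\alpha_0u^2$, $\beta_0u$ and $\gamma_0$ are $o(|u|^3)$. Define vectors $X,Y$ by

$$X_j\doteq q_ju/\sqrt{d_j},\qquad Y_j\doteq p_j/\sqrt{d_j}.$$

The $d_j$ are bounded away from zero, so $\|Y\|=O(t^2)=o(|u|^{3/2})$. The relations $\varphi=O(1)$ and $u\varphi_u=0$ become

$$\|X+Y\|^2=\kappa u^3(1+o(1)),\qquad2\langle X,X+Y\rangle=3\kappa u^3(1+o(1)).$$

The first of these gives

$$\langle X,X+Y\rangle=\|X+Y\|^2-\langle Y,X+Y\rangle=\kappa u^3(1+o(1)),$$

which contradicts the second. □

## 4 The obstructions and the classification

**Proposition 4.1.** *Each of the following polynomials is positive on $\mathbb R^3_+$ and has infimum zero there:*

$$\begin{aligned}f_1&=(tu-1)^2+u^2,\\ f_2&=(z-t^2)^2+2u^2z-4tu+2u^2+2,\\ f_3&=u^3-3(t^4+2t)u+2t^6+6t^3+3,\\ f_4&=u^3+3z^2-6tuz+4t^6-6tu+12t^3+3,\\ f_5&=u^3+6z^2-12tuz+9t^4u-6tu+18t^3+3,\\ f_6&=u^3+z^2-6tuz+8t^3z-6tu+24t^3+3.\end{aligned}$$

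*Proof.* The claim for $f_1$ is clear. Next,

$$f_2=(z-t^2+u^2)^2+2(tu-1)^2+u^2(2-u^2).$$

This is positive for $0\le u\le1$. It tends to zero along $u=1/t$, $z=t^2-u^2$ as $t\to+\infty$. For $u\ge1$ and $z\ge0$,

$$f_2=(z-t^2)^2+2u^2z+2(u-t)^2-2t^2+2\ge(z-t^2+1)^2+1 .$$

Now let $t\ge0$, and put $a\doteq t^4+2t$ and $c\doteq2t^6+6t^3+3$. Then $f_3=u^3-3au+c$, and expansion gives $c^2-4a^3=4t^3+9$. The only possible local minimizer of $f_3(t,\cdot)$ is $\sqrt a$, where the value is

$$c-2a^{3/2}=\frac{4t^3+9}{c+2a^{3/2}}.$$

This is positive and tends to zero as $t\to+\infty$. Since also $f_3(t,-2t^2)=18t^3+3$, we have

$$f_3(t,u)>0\qquad\text{for }t\ge0,\ u\ge-2t^2.\tag{14}$$

This proves the claim for $f_3$.

Finally, expansion gives

$$\begin{aligned}f_4&=f_3(t,u-t^2)+3(z-tu)^2,\\ f_5&=f_3(t,u-2t^2)+6(z-tu)^2,\\ f_6&=f_3(t,u-3t^2)+(z-3tu+4t^3)^2.\end{aligned}$$

By (14), $f_4$ and $f_5$ are positive on $\mathbb R^3_+$, and so is $f_6$ where $u\ge t^2$. Where $u\le t^2$, we have $8t^3z\ge6tuz$, and the inequality $u^3+8t^3+1\ge6tu$ gives $f_6>0$.

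For the infima, take $u=\sqrt a+jt^2$, with $j=1,2,3$ respectively, and choose $z$ so that the square vanishes. This $z$ is nonnegative, and the value is $c-2a^{3/2}\to0$. □

*Proof of Theorem 2.3.* The implication (a) ⟹ (b) is trivial. The implication (d) ⟹ (a) follows from Theorems 2.1, 3.5 and 3.7, and does not need $\mathcal Q\subseteq V$.

(b) ⟹ (c). By Lemma 2.2, a triangular space containing (P1), (P2) or (P3) contains $f_1$, $f_2$ or $f_3$, respectively. One containing (P4) contains $f_4$, $f_5$ or $f_6$. Apply Proposition 4.1.

(c) ⟹ (d), *when $n=2$ or $z^2\in V$.* A monomial of degree at least four that has degree at least two in $y$ shifts to $t^2u^2$. Thus

$$t^2u^2\notin V\quad\Longrightarrow\quad V\subseteq\mathcal C+\mathcal P.\tag{15}$$

Suppose that $V$ lies in neither $\mathcal C$ nor $\mathcal P$. Then $t^4\in V$, and $V$ contains a cubic monomial in $y$ alone, whence $u^3\in V$. Every other cubic monomial in $y$ shifts to $u^2z$, so it is excluded because $V$ avoids (P2). Therefore all elements of $V$ have the form (3).

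If $tuz\in V$, the absence of (P4) excludes $t^6$, $t^4u$ and $t^3z$. Hence $V\subseteq\mathcal E_3$.

Otherwise the only monomial $ty_iy_j$ in $V$ is $tu^2$. Since $V$ avoids (P3), either $t^4u\notin V$ or $t^6\notin V$. In the first case $V\subseteq\mathcal E_1$. In the second, all elements of $V$ have degree at most five, and $V\subseteq\mathcal E_2$.

(c) ⟹ (a). It remains to treat $n\ge3$ with $z^2\notin V$. Then every $f\in V$ is affine in $x'\doteq(x_3,\dots,x_n)$ for fixed $(t,u)$. Let $f$ be bounded below on a polyhedron $K$. After splitting $K$ into orthants, we may assume that it contains no line.

For fixed $(t,u)$, a feasible linear program in $x'$ then has an optimal vertex. Each vertex has the form $x'=a_i(t,u)$, where $a_i$ is one of finitely many affine maps, one for each nonsingular subsystem of constraints. Consequently

$$\mu=\min_i\ \inf\{f(t,u,a_i(t,u)):\ (t,u,a_i(t,u))\in K\}.$$

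Each inner problem is posed on a polyhedron in $\mathbb R^2$. By Lemma 2.2 its objective lies in $V\cap\mathbb R[t,u]$. This is a triangular space in two variables that satisfies (c), so it is a Frank–Wolfe space by the case $n=2$. □

**Corollary 4.2.** *Let $n\ge3$.*

(a) *If $0<\omega_1\le\omega_2\le\omega_3=\dots=\omega_n=\frac12$, then $V_\omega$ is a Frank–Wolfe space if and only if $\omega_1+\omega_2>\frac12$.*

(b) *If $\omega_i=1/d_i$ with integers $d_1\ge\dots\ge d_n\ge2$, then $V_\omega$ is a Frank–Wolfe space if and only if $d_1\le3$ or $(d_1,\dots,d_n)$ is one of*

$$(d,2,\dots,2),\qquad(4,3,2,\dots,2),\qquad(5,3,2,\dots,2).$$

*Proof.* (a) Each of (P1)–(P4) implies $\omega_1+\omega_2\le\frac12$, and this inequality is equivalent to (P1).

(b) If $d_3=2$, use (a). If $d_3\ge3$, then either $d_1=3$ and $V_\omega\subseteq\mathcal C$, or $d_1\ge4$ and $V_\omega$ contains (P2). □

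**Remark 4.3.** The inequality in (a) holds for the weights of all the simple singularities $A_k,D_k,E_6,E_7,E_8$. It becomes an equality for the parabolic singularities $t^4+u^4$ and $t^6+u^3$; see [3]. For the three families displayed in (b), the function $\sum_ix_i^{d_i}$ has type $A_{d-1}$, $E_6$ and $E_8$.

The next result complements the hardness theorem for quartics in [1]. All the nonquadratic terms can be fixed in advance.

**Corollary 4.4.** *Fix $h\in\{f_1,\dots,f_6\}$. Given a rational quadratic function $q$ and a rational polyhedron in any number of variables, it is NP-hard to decide whether $h+q$ attains its infimum there. This remains true when the infimum is known to be zero.*

*Proof.* Put $\sigma\doteq t+u+z$. The function $h$ is positive on $\mathbb R^3_+$ and Lipschitz on its part where $\sigma\le1$. Hence there is an integer $L$ with $h+L\sigma\ge h(0)$ on $\mathbb R^3_+$.

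Given an integer system $H\xi=d$, consider the polyhedron

$$(t,u,z)\ge0,\qquad0\le\xi_j\le\lambda\le1,\qquad H\xi=\lambda d,$$

and the objective

$$(1-\lambda)h+\lambda\big(h+L\sigma-h(0)\big)+\sum_j\xi_j(\lambda-\xi_j).$$

It differs from $h$ by a quadratic function, and its three terms are nonnegative. Taking $\lambda=0$ and $\xi=0$ shows that its infimum is zero.

A zero of the objective must have $\lambda=1$ and $\xi$ binary. Conversely, a binary solution of $H\xi=d$ gives a zero, with $\lambda=1$ and $t=u=z=0$. Deciding whether such a solution exists is NP-hard. □

## 5 Spaces that need not be triangular

Since lower dimensional polyhedra are allowed, the restriction of a Frank–Wolfe space to a plane is again a Frank–Wolfe space. We use this throughout the section.

**Theorem 5.1.** *No linear space of polynomials on $\mathbb R^n$ that strictly contains $\mathcal P$ is a Frank–Wolfe space.*

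*Proof.* Let $\mathcal P\subseteq V$ and $h\in V\setminus\mathcal P$.

Suppose first that, for some direction $e$ in the $y$-space, $\partial_e^2h$ has degree $m\ge2$. Choose $a$ so that the leading form of $\partial_e^2h$ does not vanish at $(1,a)$. Put $H(t,s)\doteq\pm h(t,ta+se)$. With the appropriate sign there is $\varepsilon>0$ such that $H_{ss}\ge\varepsilon t^m$ for $|s|\le1$ and all large $t$.

Every function $G=H+b(t)s+c(t)$, with $b,c$ polynomials, is the restriction of an element of $V$. Choose the nonconstant coefficients of $b$ so that $G_s(t,1/t)=O(1)$. Then choose $c$ and the constant coefficient of $b$ so that $G(t,1/t)=1/t+O(t^{-2})$. Strong convexity in $s$ gives

$$G(t,s)\ge G(t,1/t)-\frac{G_s(t,1/t)^2}{2\varepsilon t^m}>0$$

on a half-strip $t\ge T$, $|s|\le1$. The infimum on this half-strip is zero, and it is not attained.

Otherwise, all second derivatives of $h$ in $y$ have degree at most one. Then $h$ is the sum of an element of $\mathcal P$ and a cubic form $C(y)\ne0$. Choose $e$ with $C(e)=1$. The restriction of $V$ to the plane $\{(t,ue)\}$ contains $f_3$. □

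**Lemma 5.2.** *Let $U$ be a linear space of quartic forms with $\dim U\ge3$. Assume that, for all $h\in U$ and $v,e\in\mathbb R^n$,*

$$h(v)=\partial_eh(v)=0\quad\Longrightarrow\quad\partial_e^2h(v)=0.\tag{16}$$

*Then there is a nonzero linear form whose cube divides every element of $U$.*

*Proof.* Put $U_v\doteq\{h\in U:\ h(v)=0\}$.

*Step 1: linear factors.* Let $h\in U_v$ and $\ell\doteq dh(v)\ne0$. By (16), the hypersurface $h=0$ has vanishing second fundamental form near $v$. It therefore coincides near $v$ with its tangent hyperplane, which is $\ker\ell$ by Euler's identity. Hence $h=\ell C_h$, where $C_h$ is a cubic form with $C_h(v)=1$.

*Step 2: independent differentials.* Take linearly independent $h_0,h_1,h_2\in U$, and put $\phi_i\doteq h_i/h_0$. Let $\Omega$ be the open set where $h_0\ne0$ and $d\phi_1,d\phi_2$ are independent. We claim that $\Omega\neq\emptyset$.

If not, $\phi_2=\psi\circ\phi_1$ for some smooth $\psi$, on an open set where $d\phi_1\ne0$. For $v$ in this set and $a=\phi_1(v)$, the form

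$$h_2-\psi(a)h_0-\psi'(a)(h_1-ah_0)$$

vanishes at $v$ together with its differential. Its Hessian there is $h_0(v)\psi''(a)\,(d\phi_1(v))^2$. By (16), $\psi$ is affine on an interval, which contradicts the independence of $h_0,h_1,h_2$.

For $v\in\Omega$, the space $U_v$ is a hyperplane of $U$ containing two forms with independent differentials at $v$.

*Step 3: a common cubic factor.* Let $v\in\Omega$, and let $h,h'\in U_v$ have independent differentials $\ell,\ell'$ at $v$. Fix $x$ with $\ell(x)\ell'(x)\ne0$. By Step 1, $\ell'(x)h-\ell(x)h'$ is divisible by the linear form $\ell'(x)\ell-\ell(x)\ell'$, which vanishes at $x$. Hence $C_h(x)=C_{h'}(x)$, and so $C_h=C_{h'}$.

The same holds when $\ell,\ell'$ are nonzero and dependent, by comparison with a third form. The forms with nonzero differential at $v$ span $U_v$. Therefore a single cubic $C_v$, with $C_v(v)=1$, divides all of $U_v$.

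Choose $v'\in\Omega$ with $C_v(v')\ne0$ and $\phi_1(v')\ne\phi_1(v)$. Then $U=U_v+U_{v'}$. Since $\dim U\ge3$, there is a nonzero form $h=\ell C_v=\ell'C_{v'}$ in $U_v\cap U_{v'}$. We have $\ell(v')=0$, so $\ell$ does not divide $C_{v'}$ and must be proportional to $\ell'$. Thus $C_v$ and $C_{v'}$ are proportional. It follows that $U=C\cdot L$, where $C$ is a cubic form and $L$ is a space of linear forms with $\dim L\ge3$.

*Step 4: $C$ is a cube.* Suppose that $C(v)=0$ and $dC(v)\ne0$ for some $v$. Choose $0\ne\ell\in L$ with $\ell(v)=0$, and $e$ with $\ell(e)\,\partial_eC(v)\ne0$. Then $h=\ell C$ violates (16). So $C$ has no nonsingular real zero.

Fix $e$ with $C(e)=1$. For every $x$, the monic cubic $s\mapsto C(x+se)$ has no simple real root, and so equals $(s+\tau(x))^3$. The coefficient of $s^2$ shows that $\tau$ is linear. Taking $s=0$ gives $C=\tau^3$. □

**Theorem 5.3.** *Let $V\supseteq\mathcal Q$ be a linear space of polynomials that is invariant under the maps $x\mapsto\lambda x+a$, with $\lambda\ne0$ and $a\in\mathbb R^n$. Assume that $V$ contains three linearly independent quartic forms and two linearly independent sextic forms. The following assertions are equivalent:*

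(a) *$V$ is a Frank–Wolfe space;*

(b) *$V\subseteq\mathcal P$ after a linear change of coordinates.*

*Proof.* (b) ⟹ (a) is Theorem 3.5.

(a) ⟹ (b). By invariance, $V$ contains the homogeneous components and the partial derivatives of its elements. We first check (16) for the quartic forms in $V$. If it fails, then $v,e$ are independent, and after scaling $h$,

$$h(\tau v+se)=\tau^2s^2+a_3\tau s^3+a_4s^4 .$$

Adding the quadratic function $1-2\tau s+s$ gives

$$(\tau s-1)^2+a_3\tau s^3+a_4s^4+s\ \ge\ s+a_3s^2+\big(a_4-a_3^2/4\big)s^4 .$$

The left side equals $1$ for $s=0$. It is therefore positive on a strip $0\le s\le\varepsilon$. It tends to zero along $\tau=1/s$ as $s\downarrow0$, contradicting (a).

By Lemma 5.2 we can choose coordinates in which $t^3$ divides every quartic form in $V$. If all partial derivatives of a form of degree $m\ge5$ are divisible by $t^{m-2}$, then the form is divisible by $t^{m-1}$. By induction, every form of degree at least four in $V$ belongs to $\mathcal P$. In particular, $V$ contains $t^5\ell_1$ and $t^5\ell_2$ with independent linear forms $\ell_1,\ell_2$.

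Suppose that $V\not\subseteq\mathcal P$. Then some cubic form $h\in V$ does not vanish identically on the hyperplane $t=0$. Choose $e$ in this hyperplane with $h(e)=1$ and $(\ell_1(e),\ell_2(e))\ne0$. Next choose $v$ with first coordinate $1$ such that $\ell_1,\ell_2$ are independent on $\operatorname{span}\{v,e\}$. By adding a multiple of $e$ to $v$, we may assume that $h(tv+ue)$ has no term $tu^2$.

The restriction of $V$ to this plane contains $t^6$, $t^5u$ and all their derivatives. It also contains $h(tv+ue)$, and hence $u^3$. So it contains $f_3$, contradicting (a). □

For $n\ge3$, the space $\mathcal E_1$ shows that one sextic form is not enough in Theorem 5.3.

## 6 Unconstrained problems and asymptotically linear sets

Following [4, 11], a closed set $K$ is *asymptotically linear* if, whenever $x^k\in K$, $\|x^k\|\to\infty$, $x^k/\|x^k\|\to v$ and $\rho>0$, we have $x^k-\rho v\in K$ for all large $k$. Part (b) below determines how far the attainment statement of [11, Theorem 4.1] extends among triangular spaces.

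**Theorem 6.1.** *Let $V$ be a triangular space.*

(a) *$V$ has the Frank–Wolfe property on $\mathbb R^n$ if and only if $t^2u^2\notin V$.*

(b) *Let $n\ge3$ and $\mathcal Q\subseteq V$. Then $V$ has the Frank–Wolfe property on every nonempty closed convex asymptotically linear set if and only if $V\subseteq\mathbb R[t]+\mathcal Q$.*

*Proof.* (a) Necessity follows from $f_1$. Conversely, by (15) every $f\in V$ is the sum of an element of $\mathcal P$ and a cubic form in $y$. If $f$ is bounded below on $\mathbb R^n$, this form vanishes, and Theorem 3.5 applies.

(b) If $V\not\subseteq\mathbb R[t]+\mathcal Q$, then $t^2u\in V$. The set $K=\{x:\ z^2\le u\le1\}$ is the product of a compact convex set and a linear space, so it is asymptotically linear. On $K$,

$$t^2u-2tz+1+u\ge(tz-1)^2+z^2>0 .$$

The left side tends to zero along $z=1/t$, $u=z^2$ as $t\to+\infty$.

For the converse we adapt the least norm argument of [11]. Let $f(x)=p(t)+\frac12x^\top Ax+a^\top x$, where $p$ is constant or has degree at least three. Suppose that $\mu=\inf_Kf$ is finite. For large $k$, let $x^k$ be a minimizer of least norm on $\{x\in K:\ \|x\|\le k\}$. Then $f(x^k)\to\mu$, so it suffices to show that $(x^k)$ is bounded.

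If it is not, we may assume that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$, where $v$ is a recession direction of $K$. If $\deg p\ge3$, then $v_1=0$, since otherwise $|f(x^k)|\to\infty$. Hence

$$f(x+sv)=f(x)+s(Ax+a)^\top v+\tfrac12s^2\,v^\top Av .$$

Boundedness below gives $v^\top Av\ge0$. If $v^\top Av=0$, it also gives $(Ax+a)^\top v\ge0$ on $K$. If $v^\top Av>0$, then $(Ax^k+a)^\top v\to+\infty$. In both cases $f(x^k-v)\le f(x^k)$ for large $k$. For large $k$ we also have $x^k-v\in K$ and $\|x^k-v\|<\|x^k\|$. This contradicts the choice of $x^k$. □
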